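# A CASE-FREE PROOF OF THE SHARP SELECTIVE-RISK ENVELOPE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the deployment density ratio is confined to $[1/\Gamma,\Gamma]$, the worst-case selective risk for a binary loss has a closed form in the source coverage and the accepted error rate. The substantive step is to show that one distribution maximizes the mass of accepted errors while minimizing that of accepted correct predictions. The original proof builds this distribution separately in three regimes, and more general results obtain it from quantile thresholds or capacity theory. We replace the step with one inequality: the minimum of the first row of a $2\times2$ array plus the maximum of the second row lies between the column sums. In the relevant array, the column sums are exactly the limits imposed by the rejected examples. The same array gives monotonicity and joint continuity. The proof covers the whole theorem, including $\Gamma=1$ and full acceptance, and invokes no outside result.

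## 1 INTRODUCTION

A selective predictor is judged by its error rate on the inputs it agrees to answer. The main theorem of Anonymous (2026, Theorem 1) gives the exact worst case of this rate when the source distribution may be reweighted by a factor between $1/\Gamma$ and $\Gamma$. The binary-loss certificates of that paper rest on this formula and its monotonicity.

The upper bound is easy. Accepted errors have a largest possible mass, and accepted correct predictions have a smallest. The work lies in showing that these two extremes leave an admissible mass for the rejected examples.

Take $\Gamma=2$, with source masses $0.2$, $0.6$, and $0.2$ on accepted errors, accepted correct predictions, and rejections. Each accepted mass is limited once directly and once through its complement:

$$\begin{aligned}\text{error mass}&\le\min\{\,0.4,\ \ 0.6\,\},\\ \text{correct mass}&\ge\max\{\,0.2,\ \ 0.3\,\}.\end{aligned}$$

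The columns add to $0.6$ and $0.9$. They leave rejected masses $0.4$ and $0.1$, which are twice and half the source value. A row minimum plus a row maximum always lies between the column sums, so the mass left by the two extremes is admissible. We did not need to know which entries were active.

This suggests a question: *can the theorem be proved without identifying the regime of the worst-case distribution?* It can, and the paper makes two contributions.

- **Attainability from one inequality.** We prove the exact risk formula, its monotonicity, and its continuity on the closed unit square from a single array (Theorem 1). The complete proof is Section A.1.
- **Reuse of the argument.** The array also yields the sharp error target without a regime decomposition (Corollary 1), and the argument extends to nonconstant weight bounds (Proposition 1).

All three statements are known. The contribution is the proof.

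## 2 RELATED WORK

**The selective-risk envelope.** Anonymous (2026, Section A.1) treats $\Gamma=1$ on its own and then splits into three regimes, with breakpoints at accepted masses $1/(\Gamma+1)$ and $\Gamma/(\Gamma+1)$. From that proof we keep the three-cell partition, the upper bound, the use of weights constant on cells, and the idea of dividing by coverage to obtain monotonicity. We replace its attainability argument.

**Upper and lower conditional probabilities.** A formula of the shape "upper mass over upper mass plus lower mass" is classical for belief functions and capacities of order two (Walley, 1981; Fagin & Halpern, 1990; Wasserman & Kadane, 1990). Probability intervals on a finite set induce such capacities, and de Campos et al. (1994) study their conditioning. The risk formula is a three-cell instance of that theory, which is its closest antecedent. The underlying attainability principle is the greedy construction along a chain of events (Shapley, 1971).

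**Threshold solutions in sensitivity analysis.** Under bounded likelihood ratios, extremal weights switch between their limits at a quantile (Dorn & Guo, 2023; Jin et al., 2023). For discrete outcomes, Frauen et al. (2023, Theorem 1) give a three-branch formula, and Asiaee et al. (2026, Theorem 5) give a greedy allocation. Our extremal distribution is the one these methods produce, but its feasibility is checked without finding the switch.

**The elementary inequality.** The inequality we use is folklore. It expresses the fact that solutions of difference constraints are closed under coordinatewise minima and maxima (see Veinott, 1989). Our observation is that the four bounds in the risk formula pair off so that it applies directly.

## 3 PROBLEM AND SCOPE

Let $P$ be a probability measure on an arbitrary measurable space. Let the selector $a$ and the loss $\ell$ be measurable and $\{0,1\}$-valued. Assume $p=P(a=1)>0$, and put $q=P(\ell=1\mid a=1)$. For $\Gamma\ge1$, the admissible distributions and the worst-case risk are

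$$\mathcal Q_\Gamma(P)=\{Q:\ dQ=w\,dP,\ \ 1/\Gamma\le w\le\Gamma\ \ P\text{-a.s.},\ \ \mathbb E_Pw=1\},$$

$$R_\Gamma(a)=\sup_{Q\in\mathcal Q_\Gamma(P)}Q(\ell=1\mid a=1).$$

The conditioning is legitimate because $Q(a=1)\ge p/\Gamma$. In the notation of Anonymous (2026), set

$$U_\Gamma(t)=\min\Big\{\Gamma t,\ 1-\frac{1-t}{\Gamma}\Big\},\qquad L_\Gamma(t)=\max\Big\{1-\Gamma(1-t),\ \frac t\Gamma\Big\}.\tag{1}$$

The order of the entries is deliberate. Both first entries come from the upper weight bound, and both second entries come from the lower one.

## 4 EXACT RISK FROM TWO COLUMN SUMS

**Theorem 1** (Exact binary risk; Anonymous, 2026, Theorem 1)**.** *For every $\Gamma\ge1$, $p\in(0,1]$, and $q\in[0,1]$,*

$$R_\Gamma(a)=\Psi_\Gamma(p,q):=\frac{U_\Gamma(pq)}{U_\Gamma(pq)+L_\Gamma(p(1-q))},\tag{2}$$

*and the supremum is attained. With the boundary values*

$$\Psi_\Gamma(0,q):=\rho_\Gamma(q)=\frac{\Gamma^2q}{\Gamma^2q+1-q},$$

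*the function $\Psi_\Gamma$ is jointly continuous on $[0,1]^2$, nondecreasing in $q$, and nonincreasing in $p$.*

*Proof idea.* Write the two entries of $U_\Gamma(pq)$ above those of $L_\Gamma(p(1-q))$. In each column $q$ cancels, leaving the sums $1-\Gamma(1-p)$ and $1-(1-p)/\Gamma$. The denominator of Equation (2) lies between these sums, so the remaining mass is within a factor $\Gamma$ of $1-p$. This is the constraint on the rejected cell. After division by $p$, the monotonicity of every entry is visible. Section A.1 gives the full proof.

Monotonicity in $p$ immediately gives the odds envelope $\Psi_\Gamma(p,q)\le\rho_\Gamma(q)$. The target used for calibration can be read from the same four entries.

**Corollary 1** (Error target; Anonymous, 2026, Equation 10)**.** *Let $p\in(0,1]$ and $\alpha\in(0,1)$. Then $\Psi_\Gamma(p,q)\le\alpha$ exactly when*

$$q\le\max\Big\{\frac{\alpha}{\alpha+\Gamma^2(1-\alpha)},\ \ \alpha\Big(1-\frac{\Gamma-1}{\Gamma p}\Big),\ \ \alpha-\frac{(1-\alpha)(\Gamma-1)}{p}\Big\}.\tag{3}$$

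*Proof idea.* The condition compares a minimum with a maximum, so it holds exactly when one of four linear inequalities does. The order of the column sums makes one of them redundant. See Section A.2.

**Extension to pointwise bounds.** The cancellation in each column uses only additivity of measures, so the weight limits need not be constant or reciprocal. The resulting family is the density-bounded class of robust Bayesian analysis (Lavine, 1991). Write

$$E=\{a=1,\ell=1\},\qquad B=\{a=1,\ell=0\},\qquad N=\{a=0\}.$$

**Proposition 1** (Pointwise bounds; cf. de Campos et al., 1994)**.** *Let $\mu\le\nu$ be finite nonnegative measures with $\mu(a=1)>0$. Suppose the set $\mathcal Q$ of probability measures satisfying $\mu\le Q\le\nu$ is nonempty. Then $\max_{Q\in\mathcal Q}Q(\ell=1\mid a=1)=u/(u+v)$, where*

$$u=\min\{\nu(E),\ 1-\mu(E^c)\},\qquad v=\max\{1-\nu(B^c),\ \mu(B)\}.$$

*Proof idea.* The column sums are now $1-\nu(N)$ and $1-\mu(N)$. See Section A.3.

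## 5 COMPARISON WITH EARLIER PROOFS

Table 1 lists what each route needs for attainability. Only the first was written for Theorem 1. The next two specialize general results, and each must be supplemented with proofs of continuity and monotonicity.

Table 1: **Work needed for joint attainability.**

| Route | Required steps |
|---|---|
| Three regimes (Anonymous, 2026) | Separate $\Gamma=1$, find two breakpoints, exclude a fourth regime, and check three mass triples against three two-sided constraints each. |
| Capacities | Identify the upper probability, prove that it is 2-alternating and that its core is the admissible class, and prove or import the conditioning theorem. |
| Quantile or greedy allocation | Order the cells, find the switching quantile, handle the cell containing it, and match the resulting masses to Equation (1). |
| This paper | Substitute $Q=P$ in the mass bounds, add two columns, and apply a one-line inequality. |

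The nearest alternative is a streamlined greedy construction, which takes increments of $U_\Gamma$ along the cumulative masses $0,\ pq,\ 1-p(1-q),\ 1$. It needs that ordering, the endpoint values of $U_\Gamma$, the identity $L_\Gamma(t)=1-U_\Gamma(1-t)$, and a two-sided bound on the chord slopes of $U_\Gamma$. Our column-sum step is equivalent to the slope bound for the middle increment, and it is proved directly without the other ingredients. The saving over this variant is smaller than the saving over the routes in the table.

## 6 DISCUSSION AND CONCLUSION

The three regimes describe what the worst-case distribution looks like, but they are not needed to show that it exists. Once the four mass bounds are grouped by the weight limit they use, the column sums display the constraint on the rejected cell.

**Limitations.** The argument concerns binary loss. It does not simplify the bounded-loss characterization or the concentration and multiple-testing steps of Anonymous (2026). Those arguments are unchanged, and wherever they call on Theorem 1 the present proof can be substituted.

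## AI USE STATEMENT

This paper, including its proofs, was written by an AI model. The proofs have not been checked in a proof assistant.

## A DEFERRED PROOFS

### A.1 Exact binary risk

*Proof of Theorem 1.* For $p>0$, put $\lambda=(\Gamma-1)/p\ge0$. By Equation (1),

$$\begin{aligned}x&:=U_\Gamma(pq)/p&&=\min\{\ \Gamma q,&&(q+\lambda)/\Gamma\ \}=:\min\{x_1,x_2\},\\ y&:=L_\Gamma(p(1-q))/p&&=\max\{\ \Gamma(1-q)-\lambda,&&(1-q)/\Gamma\ \}=:\max\{y_1,y_2\}.\end{aligned}\tag{4}$$

Thus $\Psi_\Gamma=x/(x+y)$. The denominator is positive because $x\ge q/\Gamma$ and $y\ge(1-q)/\Gamma$.

*Upper bound.* The cells $E$, $B$, and $N$ have source masses $pq$, $p(1-q)$, and $1-p$. For admissible $Q$, the weight bounds on $E$, $B$, and their complements give $Q(E)\le px$ and $Q(B)\ge py$. Hence

$$Q(\ell=1\mid a=1)=\frac{Q(E)}{Q(E)+Q(B)}\le\frac{x}{x+y}.$$

*Attainment.* Taking $Q=P$ in the two mass bounds and using Equation (4) gives

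$$q\le x\le\Gamma q,\qquad (1-q)/\Gamma\le y\le1-q.\tag{5}$$

Write $x=x_i$ and $y=y_j$. Since $y_i\le y$ and $x\le x_j$,

$$x_i+y_i\ \le\ x+y\ \le\ x_j+y_j.\tag{6}$$

Therefore $1-p(x+y)$ lies between

$$1-p(x_1+y_1)=\Gamma(1-p)\qquad\text{and}\qquad1-p(x_2+y_2)=(1-p)/\Gamma.\tag{7}$$

By Equations (5) and (7), each of the masses $m_E=px$, $m_B=py$, and $m_N=1-p(x+y)$ satisfies $P(S)/\Gamma\le m_S\le\Gamma P(S)$ on its cell $S$. They sum to one. Set $w=m_S/P(S)$ on each cell with $P(S)>0$, and $w=1$ on null cells, where $m_S=0$. Then $dQ=w\,dP$ is admissible and has risk $x/(x+y)$.

*Continuity and monotonicity.* In Equation (4), $x$ is continuous and nondecreasing in both $q$ and $\lambda$, while $y$ is continuous and nonincreasing in both. Since $\lambda$ is continuous and nonincreasing in $p$, the ratio $x/(x+y)$ has the three claimed properties on $(0,1]\times[0,1]$.

For $0<p\le1/(\Gamma+1)$ we have $\lambda\ge\Gamma^2-1$. Then $x=\Gamma q$ and $y=(1-q)/\Gamma$ for every $q$, so $\Psi_\Gamma(p,q)=\rho_\Gamma(q)$. The function is thus independent of $p$ on the strip $[0,1/(\Gamma+1)]\times[0,1]$, and all three properties extend to the closed square. □

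### A.2 Error target

*Proof of Corollary 1.* The condition $\Psi_\Gamma\le\alpha$ reads $(1-\alpha)x\le\alpha y$. By Equation (4), it holds exactly when $(1-\alpha)x_i\le\alpha y_j$ for some pair $(i,j)$.

Equation (7) gives $x_1+y_1\le x_2+y_2$, so $x_1\le x_2$ or $y_1\le y_2$. The inequality for $(2,1)$ therefore implies the one for $(1,1)$ or the one for $(2,2)$, and it can be dropped. The pairs $(1,2)$, $(1,1)$, and $(2,2)$ give

$$(1-\alpha)\Gamma^2q\le\alpha(1-q),\qquad\Gamma q\le\alpha(\Gamma-\lambda),\qquad q+\lambda\le\alpha(1+\lambda).$$

Solving each for $q$ yields the three entries of Equation (3). □

### A.3 Pointwise bounds

*Proof of Proposition 1.* Every $Q\in\mathcal Q$ satisfies

$$\mu(E)\le Q(E)\le u\le\nu(E),\qquad\mu(B)\le v\le Q(B)\le\nu(B).$$

Since $\mathcal Q$ is nonempty, $u\in[\mu(E),\nu(E)]$ and $v\in[\mu(B),\nu(B)]$. In particular $u+v>0$, and every member of $\mathcal Q$ has risk at most $u/(u+v)$.

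Equation (6) holds for any $2\times2$ real array. Here the column sums are $1-\nu(N)$ and $1-\mu(N)$, so $1-u-v\in[\mu(N),\nu(N)]$. On each cell $S$ we can therefore choose $\theta_S\in[0,1]$ such that $(1-\theta_S)\mu+\theta_S\nu$ gives $S$ its prescribed mass: $u$ for $E$, $v$ for $B$, and $1-u-v$ for $N$. Restrict these three measures to their cells and add them. The result belongs to $\mathcal Q$ and has risk $u/(u+v)$. □
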